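# A SHORT PROOF OF AN EXISTENCE THEOREM FOR A VARIATIONAL-LIKE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a direct proof of Inoan's existence theorem for generalised variational-like inequalities in Banach spaces, under its original hypotheses (segmentary closedness, weak\* compact values, continuity conditions on polytopes, coercivity, the type ql property and a sign condition on the diagonal). One covering argument, used twice, reduces the problem to a single polytope. The only theorems quoted are Brouwer's fixed point theorem and the uniform boundedness principle.

2020 *Mathematics subject classification*: primary 47J20; secondary 47H04, 47H10.

*Keywords and phrases*: variational-like inequality, type ql, segmentary closed mapping, Brouwer's fixed point theorem.

## 1. Introduction and preliminaries

In a variational-like inequality, a function $\eta(y,x)$ takes over the role that the direction $y-x$ has in an ordinary variational inequality. Such problems go back to Parida *et al.* [12]. Inoan [8] proved an existence theorem for set-valued operators in Banach spaces in which $\eta(\cdot,x)$ need not be affine, but only of type ql in the sense of László [11].

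Throughout, $X$ is a real Banach space with dual $X^*$, and $K\subset X$ is nonempty and convex. We are given a function $\eta:X\times X\to X$ and a mapping $T:X\to 2^{X^*}$ which, as in [8], has nonempty values on $K$. Put

$$\sigma(x,w)=\sup_{x^*\in T(x)}\langle x^*,w\rangle\qquad(x,w\in X).$$

The problem is the following.

$$\text{Find } x\in K \text{ with } \sigma(x,\eta(y,x))\ge 0 \text{ for every } y\in K. \tag{1.1}$$

The proof in [8] rests on an intersection theorem of Fakhar and Zafarani [5] for KKM mappings. That theorem descends from the work of Brézis, Nirenberg and Stampacchia [1]; related versions are due to Chowdhury and Tan [4] and Kalmoun [9]. It performs the passage from finite dimensions to the noncompact set $K$. Verifying its four hypotheses takes a convex hull lemma from [11], a closed graph lemma, weak\* convergent subnets and an identity for closures of intersections along segments.

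The proof given here needs none of these. If (1.1) has no solution, two finite coverings produce one polytope on which the restricted problem has no solution either, and Brouwer's theorem rules this out.

The individual devices are classical. Step (i) below is a covering form of the segment argument by which [1] passes from finite-dimensional solutions to a limit. Enlarging a compact convex set by finitely many points, as in step (ii), is standard in noncompact KKM theory (see [6, 10]). Step (iii) is a familiar use of uniform boundedness, with the same purpose as part (ii) of the proof in [8]. Step (iv) is Browder's partition of unity argument [3]. The simplification comes from formulating step (i) so that it removes both the noncompactness and the infinite dimension before any inequality has to be solved.

We write $\operatorname{co}A$ for the convex hull of $A$, and $[x,y]=\operatorname{co}\{x,y\}$. A *polytope* is the convex hull of a nonempty finite set. It is compact, and the weak and norm topologies agree on it. The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence.

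**Definition 1.1** [8, 11]. The function $\eta$ is of *type ql in the first variable* if $\eta(y,x)\in[\eta(y_1,x),\eta(y_2,x)]$ whenever $x,y_1,y_2\in X$ and $y\in[y_1,y_2]$.

**Definition 1.2** [8]. The mapping $T$ is *$0-\eta$ segmentary closed* if the following holds for all $x,y\in X$. Whenever a net $x_i\rightharpoonup x$ satisfies $\sigma(x_i,\eta(z,x_i))\ge0$ for all $i$ and all $z\in[x,y]$, one has $\sigma(x,\eta(y,x))\ge0$.

We rely on two textbook results.

**Lemma 1.3** (Brouwer [2]). *Every continuous map of a polytope into itself has a fixed point.*

**Lemma 1.4** (Uniform boundedness [13, Ch. 2]). *If $(u_n^*)$ is a sequence in $X^*$ and $\sup_n|\langle u_n^*,w\rangle|<\infty$ for each $w\in X$, then $\sup_n\|u_n^*\|<\infty$.*

## 2. The existence theorem

The following is [8, Theorem 2.1], with the hypotheses numbered as they are there.

**Theorem 2.1.** *Let $K$ be a nonempty closed convex subset of $X$, let $T$ have nonempty values on $K$, and assume that:*

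(H1) *$T$ is $0-\eta$ segmentary closed;*

(H2) *the values of $T$ on $K$ are weak\* compact;*

(H3) *the restriction of $T$ to each polytope in $K$ is upper semicontinuous for the weak\* topology of $X^*$;*

(H4) *there are nonempty weakly compact sets $B,D\subset K$, with $B$ convex, such that each $x\in K\setminus D$ satisfies $\sigma(x,\eta(z,x))<0$ for some $z\in\operatorname{co}(B\cup\{x\})$;*

(H5) *$\eta$ is of type ql in the first variable;*

(H6) *given a polytope $P\subset K$ and $z,x\in P$, there is $z'\in P$ such that $\eta(z',x_i)\to\eta(z,x)$ for every net $x_i\to x$ in $P$;*

(H7) *$\langle x^*,\eta(x,x)\rangle\ge0$ whenever $x\in K$ and $x^*\in T(x)$.*

*Then (1.1) has a solution.*

**Proof.** Suppose not. Then for every $x\in K$ the set

$$N(x)=\{y\in K\mid \sigma(x,\eta(y,x))<0\}$$

is nonempty. It is convex, by (H5) and the convexity of $\sigma(x,\cdot)$, and $x\notin N(x)$ by (H7). For $S,E\subset K$, say that $S$ *excludes* $E$ if $S\cap N(x)\ne\emptyset$ for every $x\in E$.

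(i) *If a convex set $C\subset K$ excludes a nonempty weakly compact set $E\subset C$, then some polytope in $C$ excludes $E$.*

For $x\in E$ choose $y_x\in C\cap N(x)$. The segment $[x,y_x]$ excludes a weak neighbourhood of $x$ in $K$. Otherwise there would be a net $x_i\rightharpoonup x$ in $K$ with $[x,y_x]\cap N(x_i)=\emptyset$ for all $i$, and (H1) would give $y_x\notin N(x)$. Finitely many of these neighbourhoods cover $E$. The convex hull of the corresponding segments is the required polytope.

(ii) *Some polytope $P\subset K$ excludes itself.*

Since $K$ excludes $D$, step (i) gives a polytope $Q\subset K$ that excludes $D$. The set $C=\operatorname{co}(B\cup Q)\subset K$ is weakly compact, being the image of $[0,1]\times B\times Q$ under $(t,b,q)\mapsto tb+(1-t)q$. It excludes $C\cap D$ because it contains $Q$, and it excludes $C\setminus D$ by (H4). So step (i) applies with $E=C$. It gives a polytope $P\subset C$ that excludes $C$, and hence $P$.

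(iii) *For each $x\in P$ there are $z'\in P$ and $r>0$ such that $z'\in N(u)$ for all $u\in P$ with $\|u-x\|<r$.*

Take $z\in P\cap N(x)$ and let $z'$ be given by (H6). If no $r$ works, there are $u_n\to x$ in $P$ and $u_n^*\in T(u_n)$ with $\langle u_n^*,\eta(z',u_n)\rangle>-1/n$. Let $w\in X$. By (H2), $\sigma(x,w)$ is finite. For $c>\sigma(x,w)$, the weak\* open set $\{x^*\mid\langle x^*,w\rangle<c\}$ contains $T(x)$, so by (H3) it contains $u_n^*$ for large $n$. Thus

$$\limsup_n\,\langle u_n^*,w\rangle\le\sigma(x,w)<\infty .$$

Applying this to $w$ and $-w$, we see from Lemma 1.4 that $(u_n^*)$ is bounded. Since $\eta(z',u_n)\to\eta(z,x)$ in norm, we reach the contradiction

$$0\le\limsup_n\,\langle u_n^*,\eta(z',u_n)\rangle=\limsup_n\,\langle u_n^*,\eta(z,x)\rangle\le\sigma(x,\eta(z,x))<0 .$$

(iv) Cover $P$ by finitely many of the open balls from (iii), with centres $x_j$, radii $r_j$ and associated points $z_j'$. Define a continuous map $g:P\to P$ by

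$$g(u)=\frac{\sum_j\varphi_j(u)\,z_j'}{\sum_j\varphi_j(u)},\qquad \varphi_j(u)=\max\{0,\ r_j-\|u-x_j\|\}.$$

If $\varphi_j(u)>0$, then $z_j'\in N(u)$. As $N(u)$ is convex, $g(u)\in N(u)$ for every $u\in P$. But $u\notin N(u)$, so $g$ has no fixed point, contrary to Lemma 1.3. □

**Remark 2.2.** The proof uses less than is assumed. The closedness of $K$ plays no part. Hypotheses (H2) and (H3) may be replaced by the condition that $\sigma(\cdot,w)$ is finite and upper semicontinuous on each polytope in $K$, for every $w\in X$. This condition gives the first display in step (iii), which is all they were used for. Hypotheses (H5) and (H7) may be replaced by the condition that $x\notin\operatorname{co}N(x)$ for every $x\in K$, because step (iv) gives $g(u)\in\operatorname{co}N(u)$ without them.

**Remark 2.3.** The appeal to Brouwer's theorem is natural, since Theorem 2.1 implies it by a well-known argument (see, for example, [7, Section 4.1]). Let $K\subset X=\mathbb R^n$ be a polytope, $g:K\to K$ a continuous map and $\pi$ the Euclidean projection onto $K$. Take $T(x)=\{x-g(\pi(x))\}$, $\eta(y,x)=y-x$ and $B=D=K$. Then (H1), (H3) and (H6) hold by continuity, and the other hypotheses are immediate. If $x$ solves (1.1), the choice $y=g(x)$ gives $-\|x-g(x)\|^2\ge0$, so $g(x)=x$.

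## References

[1] H. Brézis, L. Nirenberg and G. Stampacchia, 'A remark on Ky Fan's minimax principle', *Boll. Unione Mat. Ital.* **6** (1972), 293–300.

[2] L. E. J. Brouwer, 'Über Abbildung von Mannigfaltigkeiten', *Math. Ann.* **71** (1911), 97–115.

[3] F. E. Browder, 'The fixed point theory of multi-valued mappings in topological vector spaces', *Math. Ann.* **177** (1968), 283–301.

[4] M. S. R. Chowdhury and K.-K. Tan, 'Generalization of Ky Fan's minimax inequality with applications to generalized variational inequalities for pseudo-monotone operators and fixed point theorems', *J. Math. Anal. Appl.* **204** (1996), 910–929.

[5] M. Fakhar and J. Zafarani, 'A new version of Fan's theorem and its applications', *CUBO Math. J.* **10**(4) (2008), 137–147.

[6] K. Fan, 'Some properties of convex sets related to fixed point theorems', *Math. Ann.* **266** (1984), 519–537.

[7] P. Gourdel, C. Le Van, N.-S. Pham and C. Tran Viet, 'Hartman–Stampacchia theorem, Gale–Nikaido–Debreu lemma, and Brouwer and Kakutani fixed-point theorems', Preprint, 2026, arXiv:2604.05603.

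[8] D. Inoan, 'An existence result for a variational-like inequality', *Bull. Aust. Math. Soc.* **90** (2014), 319–326.

[9] E. M. Kalmoun, 'On Ky Fan's minimax inequalities, mixed equilibrium problems and hemivariational inequalities', *J. Inequal. Pure Appl. Math.* **2**(1) (2001), Article 12.

[10] M. Lassonde, 'On the use of KKM multifunctions in fixed point theory and related topics', *J. Math. Anal. Appl.* **97** (1983), 151–201.

[11] S. László, 'Some existence results of solutions for general variational inequalities', *J. Optim. Theory Appl.* **150** (2011), 425–443.

[12] J. Parida, M. Sahoo and A. Kumar, 'A variational-like inequality problem', *Bull. Aust. Math. Soc.* **39** (1989), 225–231.

[13] W. Rudin, *Functional Analysis*, 2nd edn (McGraw-Hill, New York, 1991).
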